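Claude

*Autonomous unpublished manuscript*

# NONPARAMETRIC LOGISTIC REGRESSION: STRONG CONVEXITY IN THE ANGULAR SCALE

ABSTRACT. We give a short proof of the Kullback-Leibler rates of Eggermont and LaRiccia for the truncated maximum penalized likelihood estimator in binary regression on an asymptotically uniform design. After the substitution $p=\sin^2\theta$, the Fisher information penalty is quadratic and the negative log-likelihood is uniformly strongly convex, so that one may argue as for least squares. The rate $n^{-2/3}\log n$ is obtained when the true function has a finite penalty. The rate $n^{-4/5}\log n$ is obtained under the original smoothness assumptions, provided the derivatives of $\sqrt p$ and $\sqrt{1-p}$ vanish at the endpoints. This proviso is missing from the original statement, and we show that the rate fails without it. A separate argument removes the factor $\log n$ from both rates.

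## 1. INTRODUCTION

Convergence rates for maximum penalized likelihood estimators are easy to obtain when the problem resembles penalized least squares. One way to bring this about is local linearization, as in COX and O'SULLIVAN (1990). For binary data, the curvature in the log odds degenerates as the probabilities approach zero or one. EGGERMONT and LARICCIA (2003), henceforth EL, deal with this by truncating the estimator and working with a family of weighted distances. The purpose of this paper is to show that in a different scale the resemblance to least squares is global, and no weights are needed.

The setting is that of EL. The design points $x_i=x_{in}\in[0,1]$ are deterministic and asymptotically uniform: for some constant $c_o$, all $n$, and all absolutely continuous $f$,

$$(1.1)\qquad \Big|\,\frac1n\sum_{i=1}^n f(x_i)-\int_0^1 f(t)\,dt\,\Big|\le c_o\,n^{-1}\|f'\|_1 .$$

The responses $y_i\in\{0,1\}$ are independent, with $\mathbb P[y_i=1]=p_o(x_i)$. The negative log-likelihood and the roughness penalty are

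$$(1.2)\qquad L_n(p)=-\frac1n\sum_{i=1}^n\big\{y_i\log p(x_i)+(1-y_i)\log(1-p(x_i))\big\},$$

$$(1.3)\qquad \mathrm{RP}(p)=\int_0^1\frac{|p'(t)|^2}{p(t)(1-p(t))}\,dt ,$$

where $p$ is absolutely continuous and the integrand is taken to be zero where $p\in\{0,1\}$. For a deterministic smoothing parameter $h$, put $\varepsilon=(nh)^{-1}$. The estimator $p^{nh}$ is the solution of

$$(1.4)\qquad \text{minimize}\quad L_n(p)+h^2\,\mathrm{RP}(p)\qquad\text{subject to}\quad \mathrm{RP}(p)<\infty,\quad \varepsilon\le p\le1-\varepsilon .$$

It is compared with the shrunken target

$$(1.5)\qquad p_h=\varepsilon+(1-2\varepsilon)\,p_o$$

by means of the distance

$$(1.6)\qquad \Lambda(p,q)=\int_0^1K(p(t),q(t))\,dt,\qquad K(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}.$$

The basic assumption is

$$(1.7)\qquad \mathrm{RP}(p_o)<\infty .$$

For the faster rate, EL also assume that

$$(1.8)\qquad p_o'(0)=p_o'(1)=0,\qquad \{\sqrt{p_o}\}''\ \text{ and }\ \{\sqrt{1-p_o}\}''\ \text{ belong to } L^2(0,1).$$

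We shall need the boundary conditions in the form

$$(1.9)\qquad \{\sqrt{p_o}\}'=\{\sqrt{1-p_o}\}'=0\quad\text{at } t=0\text{ and } t=1 .$$

At an endpoint where $0<p_o<1$, this follows from (1.8). At an endpoint where $p_o$ equals zero or one, it says that this value is approached faster than quadratically.

(1.10) MAIN THEOREM. *Assume (1.1) and (1.7).*

*(a) If $h\asymp n^{-1/3}$, then $\mathbb E[\Lambda(p_h,p^{nh})]=\mathcal O(n^{-2/3}\log n)$.*

*(b) If (1.8) and (1.9) hold and $h\asymp n^{-1/5}$, then $\mathbb E[\Lambda(p_h,p^{nh})]=\mathcal O(n^{-4/5}\log n)$.*

This is Theorem (1.17) of EL, with one difference: they state part (b) without (1.9). In that form it is false. The next result shows that the Main Theorem covers every case in which their assertion is true.

(1.11) THEOREM. *Assume (1.1), (1.7) and (1.8), and let $h\asymp n^{-1/5}$. If (1.9) fails, then there is a $c>0$ such that $\mathbb E[\Lambda(p_h,p^{nh})]\ge c\,n^{-3/5}$ for all large $n$.*

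An example is $p_o(t)=\sin^2(\pi t/2)$. The argument in §8 of EL requires $\{\sqrt{p_h}\}''$ to stay bounded in $L^2(0,1)$, which it does not for this $p_o$. Boundary effects of this kind are familiar for smoothing splines, see RICE and ROSENBLATT (1983).

EL conjecture that the logarithms are superfluous, and consider in their §9 the case where $p_o$ is bounded away from zero and one. No such restriction is needed.

(1.12) THEOREM. *Under the respective assumptions of parts (a) and (b) of the Main Theorem, $\mathbb E[\Lambda(p_h,p^{nh})]$ is $\mathcal O(n^{-2/3})$ and $\mathcal O(n^{-4/5})$.*

The tools have a long history. The substitution $p=\sin^2\theta$ is the classical variance stabilizing transformation. For its use in nonparametric binary regression, see GRAMA and NUSSBAUM (1998) and RAY and SCHMIDT-HIEBER (2016), and for the convexity of losses composed with links, this one included, see REID and WILLIAMSON (2010). Its counterpart in density estimation is the passage to the root density, see GOOD and GASKINS (1971), DE MONTRICHER, TAPIA and THOMPSON (1975) and EGGERMONT and LARICCIA (1999).

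From EL, whose proof is the only earlier one known to us, we keep the overall plan: a convexity inequality, a reproducing kernel bound for a random sum, and an integration by parts. What we add is that in the angular scale all three can be carried out in a single unweighted Sobolev norm. Their quadratic Kullback-Leibler distances, their weighted distance between derivatives, and their quadrature lemma for $\Lambda$ then drop out of the proof.

The Main Theorem is proved in §§2–5. Theorems (1.11) and (1.12) are proved in §§6 and 7, which play no role in that proof.

## 2. THE THREE INGREDIENTS

Throughout, $n$ is so large that $h\le1$, $\varepsilon\le\frac14$ and $c_o\varepsilon\le\frac12$. The letter $c$ denotes positive constants, not always the same, which do not depend on $n$ or on the data. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $\mathfrak H$ be the Hilbert space of absolutely continuous functions with square integrable derivative, normed by

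$$(2.1)\qquad \|f\|_h^2=\|f\|^2+h^2\|f'\|^2 .$$

The *angle* of $p$ is $\theta=\arcsin\sqrt p\in[0,\pi/2]$. Put $a=\arcsin\sqrt\varepsilon$, so that $a\le2\sqrt\varepsilon$ and $a<\pi/4$. For $0\le y\le 1$ and $0<s<\pi/2$, let

$$(2.2)\qquad \ell(y,s)=-2y\log\sin s-2(1-y)\log\cos s .$$

Since $p'=\theta'\sin2\theta$ and $4p(1-p)=\sin^22\theta$, the problem (1.4) is the same as minimizing

$$(2.3)\qquad M(\theta)=\frac1n\sum_{i=1}^n\ell(y_i,\theta(x_i))+4h^2\|\theta'\|^2$$

over the closed convex set $\Theta=\{\theta\in\mathfrak H: a\le\theta\le\frac\pi2-a\}$.

Denote the angles of $p_o$, $p_h$ and $p^{nh}$ by $\theta_o$, $\theta_h$ and $\hat\theta$. For $\alpha,\beta\in[0,\pi/2]$ we have $\sin^2(\alpha-\beta)\le|\sin(\alpha-\beta)|\sin(\alpha+\beta)=|\sin^2\alpha-\sin^2\beta|$. Thus, $|p_h-p_o|\le\varepsilon$ gives

$$(2.4)\qquad |\theta_h-\theta_o|\le a .$$

Also, $4\|\theta_h'\|^2=\mathrm{RP}(p_h)\le\mathrm{RP}(p_o)$, because $|p_h'|\le|p_o'|$ and $p_h$ is at least as close to $\frac12$ as $p_o$. Letting $\varepsilon\to0$ and using weak compactness shows that $\theta_o\in\mathfrak H$.

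**The first ingredient** is strong convexity. With $\ell'$ the derivative in $s$, the Gateaux variation of $M$ is

$$(2.5)\qquad \delta M(\theta;f)=\frac1n\sum_{i=1}^n\ell'(y_i,\theta(x_i))\,f(x_i)+8h^2\langle\theta',f'\rangle .$$

In §3 we show that whenever $\theta$ and $\theta+f$ belong to $\Theta$, and whatever the data,

$$(2.6)\qquad M(\theta+f)-M(\theta)\ge\delta M(\theta;f)+\tfrac12\|f\|_h^2 .$$

In particular, the continuous functional $M$ has a unique minimizer on $\Theta$.

**The second ingredient** is a bound on $\delta M$ at a feasible point near $\theta_o$. We take

$$(2.7)\qquad \theta_*=a+(1-4a/\pi)\,\theta_o\in\Theta ,$$

the result of shrinking $\theta_o$ towards $\pi/4$. Note that $|\theta_*-\theta_o|\le a$ and $\|\theta_*-\theta_o\|_h\le c\sqrt\varepsilon$. The bias caused by the penalty is measured by

$$(2.8)\qquad b=\sup\big\{\,h^2\,|\langle\theta_o',f'\rangle| : \|f\|_h\le1\,\big\}.$$

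In §4 we exhibit a random variable $Z$ such that

$$(2.9)\qquad |\delta M(\theta_*;f)|\le Z\,\|f\|_h\ \text{ for all } f\in\mathfrak H,\qquad \mathbb E[Z^2]\le c\,(\varepsilon+b^2),$$

and we verify that

$$(2.10)\qquad b\le c\,h\ \text{ under (1.7)},\qquad b\le c\,h^2\ \text{ under (1.7)–(1.9)}.$$

**The third ingredient**, proved in §5, is that for $\alpha,\beta\in[a,\frac\pi2-a]$,

$$(2.11)\qquad (\alpha-\beta)^2\le K(\sin^2\alpha,\sin^2\beta)\le(2+\log nh)\,(\alpha-\beta)^2 .$$

**The Main Theorem now follows.** Apply (2.6) and (2.9) with $f=\hat\theta-\theta_*$ to get

$$0\ge M(\hat\theta)-M(\theta_*)\ge-Z\|f\|_h+\tfrac12\|f\|_h^2 .$$

So $\|\hat\theta-\theta_*\|_h\le2Z$, and the error $d=\hat\theta-\theta_o$ satisfies

$$(2.12)\qquad \mathbb E\big[\|d\|_h^2\big]\le c\,(\varepsilon+b^2).$$

By (2.11) and (2.4),

$$(2.13)\qquad \mathbb E[\Lambda(p_h,p^{nh})]\le(2+\log nh)\,\mathbb E\big[(a+\|d\|)^2\big]\le c\,(\varepsilon+b^2)\log nh .$$

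By (2.10), $\varepsilon+b^2$ is $\mathcal O(n^{-2/3})$ in case (a) and $\mathcal O(n^{-4/5})$ in case (b). Q.e.d.

Since $|p^{nh}-p_o|\le|d|$, the bound (2.12) already gives these rates for the mean integrated squared error, without a logarithm.

## 3. STRONG CONVEXITY IN THE ANGLE

We prove (2.6). Differentiating (2.2) gives

$$(3.1)\qquad \ell'(y,s)=2(1-y)\tan s-2y\cot s=\frac{4(\sin^2s-y)}{\sin2s},$$

$$(3.2)\qquad \ell''(y,s)=\frac{2(1-y)}{\cos^2s}+\frac{2y}{\sin^2s}\ge2 .$$

Write $|f|_n^2=\frac1n\sum_i f(x_i)^2$. By Taylor's theorem and (3.2),

$$M(\theta+f)-M(\theta)-\delta M(\theta;f)\ge|f|_n^2+4h^2\|f'\|^2 .$$

Now, (1.1) applied to $f^2$ yields

$$(3.3)\qquad \big|\,|f|_n^2-\|f\|^2\,\big|\le2c_o\,n^{-1}\|f\|\,\|f'\|\le c_o\,\varepsilon\,\|f\|_h^2\le\tfrac12\|f\|_h^2 ,$$

and (2.6) follows.

## 4. THE NOISE AND THE BIAS

We begin with point evaluations. For $f\in\mathfrak H$ and all $s,t$, we have $f(t)^2\le f(s)^2+2\|f\|\|f'\|$. Integration over $s$ gives

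$$(4.1)\qquad \|f\|_\infty^2\le\|f\|^2+2\|f\|\,\|f'\|\le2h^{-1}\|f\|_h^2 .$$

By the Riesz representation theorem, there exist $R_i\in\mathfrak H$ with $f(x_i)=\langle R_i,f\rangle_h$ for all $f\in\mathfrak H$, and $\|R_i\|_h^2\le2/h$.

PROOF OF (2.9). Let $\xi_i=\ell'(y_i,\theta_*(x_i))$. Since $\theta_*$ lies between $\theta_o$ and $\pi/4$, we have $\sin2s\le\sin2\theta_*$ for all $s$ between $\theta_o$ and $\theta_*$. So, by (3.1), with all functions evaluated at $x_i$,

$$(4.2)\qquad \operatorname{Var}[\xi_i]=\frac{4\sin^22\theta_o}{\sin^22\theta_*}\le4,\qquad |\mathbb E[\xi_i]|=\frac4{\sin2\theta_*}\,\Big|\int_{\theta_o}^{\theta_*}\sin2s\,ds\,\Big|\le4a .$$

Put $W=\frac1n\sum_i(\xi_i-\mathbb E[\xi_i])R_i$. By independence, $\mathbb E[\|W\|_h^2]\le8\varepsilon$. Moreover,

$$\delta M(\theta_*;f)=\langle W,f\rangle_h+\frac1n\sum_{i=1}^n\mathbb E[\xi_i]\,f(x_i)+8\,(1-4a/\pi)\,h^2\langle\theta_o',f'\rangle .$$

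In absolute value, the middle term is at most $4a|f|_n\le5a\|f\|_h$, by (3.3), and the last one is at most $8b\|f\|_h$. Thus, $Z=\|W\|_h+5a+8b$ will do. Q.e.d.

PROOF OF (2.10). Cauchy-Schwarz gives $b\le h\|\theta_o'\|$. Now assume (1.8), and write $u=\sqrt{p_o}=\sin\theta_o$ and $v=\sqrt{1-p_o}=\cos\theta_o$. Then $\theta_o'=vu'-uv'$ belongs to $\mathfrak H$. Integration by parts and (4.1) give

$$(4.3)\qquad b\le h^2\|\theta_o''\|+\sqrt2\,h^{3/2}\big(|\theta_o'(0)|+|\theta_o'(1)|\big).$$

Since $|\theta_o'|^2=|u'|^2+|v'|^2$, the last term vanishes precisely when (1.9) holds. Q.e.d.

## 5. KULLBACK-LEIBLER VS ANGLES

It remains to prove (2.11). Comparisons of this type between the Kullback-Leibler and Hellinger distances are well known, see, e.g., BIRGÉ and MASSART (1998).

Let $u=\sin^2\alpha$ and $v=\sin^2\beta$. Then $K(u,v)=\ell(u,\beta)-\ell(u,\alpha)$ and $\ell'(u,\alpha)=0$, so the lower bound follows from (3.2).

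For the upper bound, write $K(u,v)=k(u,v)+k(1-u,1-v)$, with

$$(5.1)\qquad k(u,v)=u\log\frac uv+v-u=v\,\varphi\big(\sqrt{u/v}\,\big),\qquad\varphi(r)=2r^2\log r+1-r^2 .$$

We have $\varphi(1)=\varphi'(1)=0$, and $\varphi''(r)=4+4\log r\le4+2\log nh$ for $0<r\le\sqrt{nh}$. Since $u/v\le nh$, Taylor's theorem gives

$$k(u,v)\le(2+\log nh)\,(\sqrt u-\sqrt v\,)^2 ,$$

and likewise for $k(1-u,1-v)$. Add the two bounds, and note that

$$(\sin\alpha-\sin\beta)^2+(\cos\alpha-\cos\beta)^2\le(\alpha-\beta)^2 .$$

This completes the proof of the Main Theorem.

## 6. THE BOUNDARY CONDITIONS

The idea behind Theorem (1.11) is that the penalty flattens $\hat\theta$ near the endpoints, whatever the data may be.

PROOF OF THEOREM (1.11). By §4, $\theta_o$ is continuously differentiable, and $\theta_o'$ is nonzero at one of the endpoints. Since $p_o'=\theta_o'\sin2\theta_o$ vanishes there, $\theta_o$ must equal $0$ or $\pi/2$ at that endpoint. By the symmetries $t\to1-t$ and $p\to1-p$, we may assume that $\theta_o(0)=0$ and $\sigma=\theta_o'(0)>0$. We claim that for all large $n$ and all data,

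$$(6.1)\qquad \|d\|_\infty\ge\sigma h/4 .$$

Suppose not. Since $\theta_o(t)=\sigma t+o(h)$ uniformly on $[0,h]$, for $n$ beyond a deterministic threshold we then have

$$\tan\hat\theta\le2\sigma h<1\ \text{ on }[0,h],\qquad \hat\theta(h)-\hat\theta(0)\ge\tfrac38\,\sigma h .$$

Let $\psi(t)=\max(1-t/h,0)$. Then $\hat\theta+s\psi\in\Theta$ for small $s>0$, so that $\delta M(\hat\theta;\psi)\ge0$. On the other hand, $\ell'(y,s)\le2\tan s$, and (1.1) applied to $\psi$ gives

$$\delta M(\hat\theta;\psi)\le4\sigma h\Big(\frac h2+\frac{c_o}n\Big)-8h\big\{\hat\theta(h)-\hat\theta(0)\big\}\le\sigma h^2\,(4c_o\varepsilon-1).$$

This is negative for large $n$, and (6.1) is proved.

Next, $\varepsilon\asymp h^4$, so (2.12) and (4.3) show that $\mathbb E[\|d\|^2]\le ch^3$ and $\mathbb E[\|d'\|^2]\le ch$. From (6.1), the first inequality of (4.1), and Cauchy-Schwarz,

$$\sigma^2h^2/16\le ch^3+c\,\big\{h\,\mathbb E[\|d\|^2]\big\}^{1/2}.$$

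Hence, $\mathbb E[\|d\|^2]\ge ch^3$ for large $n$. Finally, (2.11) and (2.4) give $\Lambda(p_h,p^{nh})\ge\frac12\|d\|^2-a^2$, and $a^2=\mathcal O(h^4)$. Q.e.d.

## 7. REMOVING THE LOGARITHM

By (2.10), Theorem (1.12) follows once we show that, under (1.1) and (1.7),

$$(7.1)\qquad \mathbb E[\Lambda(p_h,p^{nh})]\le c\,\big(\varepsilon+b^2+n^{-1}\log nh\big).$$

We do this by changing one response at a time. That strong convexity limits the effect of such a change is the stability argument of BOUSQUET and ELISSEEFF (2002). For the covariance between a binary response and its fitted log odds, see EFRON (2004).

Write $p_i=p_o(x_i)$, $q_i=p^{nh}(x_i)$, and

$$\rho_i=\frac{p_i}{q_i}+\frac{1-p_i}{1-q_i}.$$

The log odds are given by $g(s)=2\log\tan s$. Note that $\ell(y,s)=\ell(0,s)-y\,g(s)$ and $g'(s)=4/\sin2s$.

(7.2) LEMMA. *For all $i$, we have $\mathbb E\big[(y_i-p_i)\,g(\hat\theta(x_i))\big]\le c\,\varepsilon\,\mathbb E[\rho_i]$.*

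PROOF. Fix all responses except $y_i$. For $j=0,1$, let $M^j$ be the functional (2.3) with $y_i=j$, let $\theta^j$ be its minimizer on $\Theta$, and put $s_j=\theta^j(x_i)$. With $\Delta=g(s_1)-g(s_0)$, the conditional expectation of $(y_i-p_i)g(\hat\theta(x_i))$ equals $p_i(1-p_i)\Delta$.

At a minimizer, the variation in (2.6) is nonnegative. Therefore, by (2.6) and (4.1),

$$\frac\Delta n=\big\{M^0(\theta^1)-M^0(\theta^0)\big\}+\big\{M^1(\theta^0)-M^1(\theta^1)\big\}\ge\|\theta^1-\theta^0\|_h^2\ge\frac h2\,(s_1-s_0)^2 .$$

Let $m=\min(\sin2s_0,\sin2s_1)$. The constraints give $m^2\ge\varepsilon$, and the concavity of $\sin 2s$ gives $\Delta\le4|s_1-s_0|/m$. It follows that

$$|s_1-s_0|\le8\varepsilon/m\le8m,\qquad\Delta\le32\,\varepsilon/m^2 .$$

The first bound shows that $\sin2s_j\le17m$ for both $j$. So, for either value of $y_i$, we have $q_i(1-q_i)\le cm^2$, and then

$$p_i(1-p_i)\,\Delta\le c\,\varepsilon\,\frac{p_i(1-p_i)}{q_i(1-q_i)}\le c\,\varepsilon\,\rho_i .$$

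Now take expectations. Q.e.d.

(7.3) LEMMA. *For every $A>0$, we have $A\varepsilon\rho_i\le\frac12K(p_i,q_i)+2Ae^{2A+1}\varepsilon$.*

PROOF. Let $u\ge0$ and $v\ge\varepsilon$. If $u/v\le e^{2A+1}$, then $A\varepsilon u/v\le Ae^{2A+1}\varepsilon$. Otherwise, (5.1) gives $k(u,v)\ge2Au\ge2A\varepsilon u/v$. Since $k\ge0$, in both cases

$$A\varepsilon u/v\le\tfrac12k(u,v)+Ae^{2A+1}\varepsilon .$$

Apply this to $(p_i,q_i)$ and to $(1-p_i,1-q_i)$, and add. Q.e.d.

PROOF OF (7.1). Let $D=\frac1n\sum_iK(p_i,q_i)$. The inequality $M(\hat\theta)\le M(\theta_*)$ may be rewritten as

$$\begin{aligned}D\le{}&\frac1n\sum_{i=1}^nK\big(p_i,\sin^2\theta_*(x_i)\big)+4h^2\big\{\|\theta_*'\|^2-\|\hat\theta'\|^2\big\}\\&+\frac1n\sum_{i=1}^n(y_i-p_i)\big\{g(\hat\theta(x_i))-g(\theta_*(x_i))\big\}.\end{aligned}$$

The convex function $s\mapsto K(p_i,\sin^2s)$ vanishes at $\theta_o(x_i)$ and has slope $\mathbb E[\xi_i]$ at $\theta_*(x_i)$. By (4.2), the first term is thus at most $4a^2$. Since $\|\theta_*'\|\le\|\theta_o'\|$, the second term is at most $-8h^2\langle\theta_o',d'\rangle\le8b\|d\|_h$. By Lemmas (7.2) and (7.3), the expectation of the third term is at most $\frac12\mathbb E[D]+c\varepsilon$. As $D$ is bounded for each $n$, we conclude from (2.12) that

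$$(7.4)\qquad \mathbb E[D]\le c\,(\varepsilon+b^2).$$

Next, we replace $p_i$ by $u=p_h(x_i)$. By convexity of $K$ in its first argument,

$$K(u,q_i)\le K(p_i,q_i)+(u-p_i)\log\frac{u\,(1-q_i)}{q_i\,(1-u)} .$$

If $p_i\le\frac12$, then $0\le u-p_i\le\varepsilon$ and $u\le\frac12$, so the logarithm is at most $\log(2u/q_i)\le u/q_i\le1+\rho_i$. The case $p_i>\frac12$ is symmetric. Either way, the last term is at most $\varepsilon(1+\rho_i)$. With $F=K(p_h,p^{nh})$, Lemma (7.3) and (7.4) now give

$$(7.5)\qquad \mathbb E\Big[\frac1n\sum_{i=1}^nF(x_i)\Big]\le c\,(\varepsilon+b^2).$$

Finally, we pass from the sum to the integral. We have

$$F'=\{g(\theta_h)-g(\hat\theta)\}\,p_h'+\ell'(p_h,\hat\theta)\,\hat\theta' .$$

Here, $|g|\le\log nh$ on $[a,\frac\pi2-a]$, and $|\ell'(p_h,\hat\theta)|\le4\varepsilon^{-1/2}|\hat\theta-\theta_h|$ by (3.1). Also, $h\|\hat\theta'\|\le1$, because $4h^2\|\hat\theta'\|^2\le M(\hat\theta)\le M(\pi/4)=\log2$. Thus, by Cauchy-Schwarz and (2.4),

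$$n^{-1}\|F'\|_1\le2n^{-1}\|p_o'\|_1\log nh+4\sqrt\varepsilon\,(a+\|d\|).$$

By (2.12), the last term has expectation at most $c(\varepsilon+b^2)$. Together with (1.1) and (7.5), this proves (7.1). Q.e.d.

## REFERENCES

- Birgé, L., Massart, P. (1998), *Minimum contrast estimators on sieves: exponential bounds and rates of convergence*, Bernoulli **4**, 329–375.
- Bousquet, O., Elisseeff, A. (2002), *Stability and generalization*, J. Mach. Learn. Res. **2**, 499–526.
- Cox, D.D., O'Sullivan, F. (1990), *Asymptotic analysis of penalized likelihood and related estimators*, Ann. Statist. **18**, 1676–1695.
- de Montricher, G.F., Tapia, R.A., Thompson, J.R. (1975), *Nonparametric maximum likelihood estimation of probability densities by penalty function methods*, Ann. Statist. **3**, 1329–1348.
- Efron, B. (2004), *The estimation of prediction error: covariance penalties and cross-validation*, J. Amer. Statist. Assoc. **99**, 619–632.
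- Eggermont, P.P.B., LaRiccia, V.N. (1999), *Optimal convergence rates for Good's nonparametric maximum likelihood density estimator*, Ann. Statist. **27**, 1600–1615.
- Eggermont, P.P.B., LaRiccia, V.N. (2003), *Nonparametric logistic regression: reproducing kernel Hilbert spaces and strong convexity*, manuscript dated April 23, University of Delaware.
- Good, I.J., Gaskins, R.A. (1971), *Nonparametric roughness penalties for probability densities*, Biometrika **58**, 255–277.
- Grama, I., Nussbaum, M. (1998), *Asymptotic equivalence for nonparametric generalized linear models*, Probab. Theory Related Fields **111**, 167–214.
- Ray, K., Schmidt-Hieber, J. (2016), *Minimax theory for a class of non-linear statistical inverse problems*, Inverse Problems **32**, 065003; arXiv:1512.00218.
- Reid, M.D., Williamson, R.C. (2010), *Composite binary losses*, J. Mach. Learn. Res. **11**, 2387–2422; arXiv:0912.3301.
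- Rice, J., Rosenblatt, M. (1983), *Smoothing splines: regression, derivatives and deconvolution*, Ann. Statist. **11**, 141–156.
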